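# Arbitrarily Small Discounts Make Truthful Procurement Hard to Approximate in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a *discount auction*, a buyer procures $M$ distinct items from $N$ suppliers. Each supplier quotes item prices and a discount that grows with the number of items ordered. If no discount exceeds $\varepsilon$, buying every item at its lowest price is within a factor $1/(1-\varepsilon)$ of optimal. We show that this guarantee collapses when the suppliers must be induced to bid their true costs and every item must be bought exactly once. Unless $\mathcal{NP}=\mathcal{RP}$, no polynomial-time mechanism that is truthful in expectation keeps all of its outcomes within a factor $2^{\mathrm{poly}(N,M)}$ of the optimum, even for $\varepsilon=2^{-\mathrm{poly}(N,M)}$. The same bound holds for the expected cost of mechanisms that use $\mathrm{poly}(N,M)$ random bits. The proof needs no characterization of truthful mechanisms. It uses prices of exponential spread, and bids under which a larger order can cost less. In contrast, if an item may be bought more than once and $\varepsilon\log N$ is small, a universally truthful mechanism attains expected ratio $1+O((\varepsilon\log N)^{1/3})$, counting all duplicates.

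**Key-words:** e-procurement, discount auctions, mechanism design, truthfulness in expectation, hardness of approximation

## 1 Introduction

A buyer who runs a procurement auction has two tasks: learning the costs of the suppliers, and computing a cheap allocation from them. The Vickrey–Clarke–Groves (VCG) mechanism accomplishes the first task provided that the second is solved exactly. When winner determination is $\mathcal{NP}$-hard, one would like to keep the incentives and settle for an approximation.

Kameshwaran, Benyoucef, and Xie [9] proposed discount auctions as a light alternative to combinatorial auctions, with bids of only $2M$ numbers. They proved that winner determination is $\mathcal{NP}$-hard, developed exact branch-and-bound algorithms, and pointed to mechanism design and preference elicitation as future work. Small discounts appear to be the most benign case. Without discounts, separate Vickrey auctions are truthful and optimal. Without incentives, small discounts can be ignored.

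Earlier work shows that the usual tools fail in procurement. Nisan and Ronen [14] proved, for a class of cost minimization problems, that a truthful VCG-based mechanism is either optimal or arbitrarily bad. Dughmi and Roughgarden [7] observed the same obstacle for mechanisms that optimize over a fixed range of lotteries. These results do not exclude other designs, and Minooei and Swamy [12] found truthful non-VCG approximations for multidimensional vertex cover.

Lower bounds against all truthful mechanisms are known for public projects [15] and for combinatorial auctions [3, 6], with gaps polynomial in the number of items or bidders. Characterizations of two-bidder mechanisms [5, 10] also give lower bounds. Dobzinski [4] used them to exhibit a two-bidder problem that has an approximation scheme but no efficient deterministic truthful mechanism of bounded ratio. He called that setting artificial and asked for a natural one. For many bidders, the main difficulty is that one bidder may reshuffle the bundles of the others without changing its own; see [2].

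In this work we show that discount auctions exhibit a separation of this kind. A trivial algorithm has ratio $1+2^{-\mathrm{poly}(N,M)}$, while efficient truthful mechanisms cannot guarantee $2^{\mathrm{poly}(N,M)}$ unless $\mathcal{NP}=\mathcal{RP}$. The bound covers all deterministic mechanisms. It also covers mechanisms that are only truthful in expectation, provided that the ratio holds for every outcome or the number of random bits is polynomial in $N$ and $M$. It does not cover expected cost with unrestricted randomness.

Section 2 describes the model, and Section 3 gives the main theorem and the reduction. Section 4 derives two consequences of truthfulness, which are used in Sections 5 and 6 to control the influence of one supplier on the others. Section 7 completes the proof. Section 8 shows that duplicate purchases remove the obstacle, and Section 9 concludes.

## 2 Discount Auctions

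### 2.1 Problem Definition

Let $I$ be the set of $M$ items. An *$\varepsilon$-bid* consists of finite positive rational prices $Q^m$, $m\in I$, and rational discounts $0=\theta^1\le\dots\le\theta^M\le\varepsilon$. We identify the bid with its cost function
$$c(S)=(1-\theta^{|S|})\sum_{m\in S}Q^m,\qquad c(\emptyset)=0.$$
A bid without discounts is *additive*. An *allocation* awards every item to exactly one of the $N\ge2$ suppliers. Its cost is $\sum_j c_j(S_j)$, and OPT denotes the least cost. Clearly
$$(1-\varepsilon)\sum_m\min_jQ_j^m\le \mathrm{OPT}\le\sum_m\min_jQ_j^m .$$
Hence buying every item at its lowest price has ratio $1/(1-\varepsilon)$.

### 2.2 Truthful Winner Determination

A *mechanism* maps the bids to a random allocation and to payments with finite expectations. It is *truthful in expectation* if, whatever the others bid, a supplier maximizes its expected payment minus expected cost by bidding its true cost. It is *universally truthful* if it is a distribution over deterministic truthful mechanisms. It has *worst-case ratio* $\rho$ if every allocation that it outputs with positive probability costs at most $\rho\cdot\mathrm{OPT}$.

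For fixed $N$, VCG runs in polynomial time. One enumerates the numbers of items awarded to the suppliers and solves a transportation problem for each choice [9]. Our lower bound must therefore involve many suppliers.

## 3 Complexity of Truthful Winner Determination

**Theorem 1** *Fix an integer $\alpha\ge1$, and let $\rho=2^{(N+M)^\alpha}$ and $\varepsilon=1/\rho$. Unless $\mathcal{NP}=\mathcal{RP}$, no mechanism for $\varepsilon$-bids is truthful in expectation, has worst-case ratio $\rho$, and samples its allocation in expected polynomial time.*

The conclusion then also holds for every fixed $\varepsilon>0$. We assume neither individual rationality nor that the payments can be computed.

**Proof:** Suppose that such a mechanism exists. We reduce from exact cover by 3-sets, which is $\mathcal{NP}$-complete [8].

**Definition 1 ([X3C])**

INSTANCE: A finite set and $N\ge 2$ triples of its elements, whose union is the whole set.

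QUESTION: Do some of the triples partition the set?

Create three items, called *copies*, for every element. For every triple $j$, create a supplier $j$ and two more items, an *anchor* $z_j$ and a *probe* $x_j$. Let $R_j$ be the nine copies of the elements of triple $j$. Let $B$ be the least power of two with $B\ge1000\cdot3^NNM\rho^2$, and put
$$\sigma=B^{-4},\quad H_0=B^{20},\quad \Lambda=B^{41},\quad \Omega=B^{8N+60},\quad G=\Omega^{2N}.$$
All these numbers have polynomial length. An item priced at $\Lambda$ is *closed* in that bid. A bundle is *open* if it contains no closed item.

Let $H\ge H_0$, $\mu\in\{1/4,1/2\}$, $|d|\le\sigma$ and $t,t'\in[0,\sigma]$. The *standard bid* $\langle H,\mu,d,t,t'\rangle$ of supplier $j$ is defined as follows.

- The price of $z_j$ is $H$, that of $x_j$ is $1$, and that of each item of $R_j$ is $1+d$. All other items are closed.
- Put $h_0=h_9=0$, $h_1=t$, and $h_2=\dots=h_8=\mu$. For $0\le i\le9$, set $1-\theta^{i+1}=g_i:=(H+h_i)/(H+i)$.
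- The common value $\theta^{11}=\dots=\theta^M$ is chosen so that $c(R_j\cup\{z_j,x_j\})=c(R_j\cup\{z_j\})+t'$.

**Lemma 1** *A standard bid has the following properties.*

1. *It is an $\varepsilon$-bid, with discounts at most $11/H$.*
2. *An open bundle consisting of $z_j$ and $i\le9$ other items, of which $\nu$ are copies, costs $H+h_i+g_id\nu$.*
3. *Changing each of $d,t,t'$ by at most $\delta$ changes the cost of an open bundle by at most $11\delta$.*
4. *For an open bundle $S$, the derivative $\partial c(S)/\partial H$ is within $100/H^2$ of $\mathbf 1[z_j\in S]$.*

Indeed, the discounts are non-decreasing because $h_{i+1}-h_i\le g_i$ and $t'\le g_9$. The rebate on the largest open bundle is at most $11$, which gives (1). Property (2) is a substitution. An open bundle of size $i+1$ without $z_j$ costs $g_i(i+1+d\nu)$. Properties (3) and (4) follow from these two formulas, since $0\le\partial g_i/\partial H\le9/H^2$ and $\partial g_1/\partial t\le1/H$.

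Draw $H_1,\dots,H_N$ independently and uniformly from $\mathcal H=\{H_0(1+i/G):1\le i\le G\}$. Run the mechanism on the bids $\langle H_j,1/2,0,0,0\rangle$. The following statement is proved in Sections 4–7.

**Proposition 1** *On a yes instance of [X3C], with probability at least $3/4$, every supplier receives $0$, $8$, or $9$ copies, all from its own set $R_j$.*

Answer *yes* if the triples of the suppliers who receive copies form an exact cover.

($\Leftarrow$) If the answer is *yes*, an exact cover has been exhibited.

($\Rightarrow$) On a yes instance, suppose that the event of Proposition 1 holds. A supplier with $8$ or $9$ copies holds at least two of the three copies of each of its elements. The triples of these suppliers are therefore disjoint. They cover the set because every copy is awarded.

Stopping the mechanism after four times the bound on its expected running time leaves success probability at least $1/2$. Thus [X3C] is in $\mathcal{RP}$. ∎

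**Corollary 1** *Theorem 1 remains true with "expected cost at most $\rho\cdot\mathrm{OPT}$" in place of the worst-case ratio, for mechanisms that use at most $(N+M)^\alpha$ random bits.*

**Proof:** Every possible outcome has probability at least $1/\rho$, so the worst-case ratio is at most $\rho^2$. Apply Theorem 1 with $\alpha+1$. ∎

## 4 Exploitable Structures

The ratio alone does not imply Proposition 1, because the anchors dominate the cost. We must show that truthfulness prevents the mechanism from using this slack.

In Sections 4–7, all prices are at most $\Lambda$, and every profile of bids has $\mathrm{OPT}\le2B^{40}$. A bundle with a closed item costs at least $\Lambda/2>2\rho B^{40}$. Hence *only open bundles are ever awarded*. In particular, an item that is closed for all suppliers but one goes to that supplier.

When some bids are random, probabilities and utilities include that randomness. Averaging over the bids of the others preserves truthfulness. We write $x=y\pm z$ for $|x-y|\le z$.

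### 4.1 One Supplier

Fix the bids of the others. Let $U(c)$ be the expected utility of a supplier whose cost and bid are $c$. Let $\mathbb E_c$ and $\Pr_c$ refer to the bundle $S$ that it then receives. The two incentive constraints between $c$ and $c'$ give
$$\mathbb E_{c'}[c'-c]\ \le\ U(c)-U(c')\ \le\ \mathbb E_c[c'-c].\tag{1}$$
The next lemma is a lottery version of a standard monotonicity argument [13].

**Lemma 2** *Let $\mathcal F$ be a nonempty family of bundles with $\Pr_c[S\notin\mathcal F]\le\eta$. Suppose that $c'-c$ equals a constant $\varphi$ on $\mathcal F$. Suppose also that $c'-c\ge\varphi+\delta$, where $\delta\ge0$, on every other bundle that can be awarded under $c'$. Then*
$$\delta\Pr\nolimits_{c'}[S\notin\mathcal F]\ \le\ U(c)-U(c')-\varphi\ \le\ 2M\Lambda\eta .$$

**Proof:** Apply (1), noting that $|c'-c-\varphi|\le2M\Lambda$. ∎

### 4.2 Two Suppliers

A *ramp* on item $y$, of length $\lambda$ and error $\kappa$, is a sequence of bids $c_0,\dots,c_G$ of one supplier such that
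$$\mathbb E\Big|\frac G\lambda(c_i-c_{i-1})(S)-\mathbf 1[y\in S]\Big|\le\kappa$$
whenever it bids $c_{i-1}$ or $c_i$. Its *slope* is $(U(c_0)-U(c_G))/\lambda$.

**Lemma 3** *Let suppliers $u$ and $w$ have ramps $(c_i)$ and $(b_j)$ on $y$, with errors $\kappa_u$ and $\kappa_w$ against every bid of the other ramp. Suppose that $y$ always goes to $u$ or $w$. Evaluate each slope with the other supplier's index uniform in $\{1,\dots,G\}$. Then*
$$\mathrm{slope}_u+\mathrm{slope}_w=1\pm(2/G+\kappa_u+\kappa_w).$$

**Proof:** Let $\pi_{ij}$ be the probability that $u$ receives $y$ at $(c_i,b_j)$, and let $\lambda$ be the length of $u$'s ramp. Against $b_j$, inequality (1) gives
$$\pi_{ij}-\kappa_u\le \frac G\lambda\big(U(c_{i-1})-U(c_i)\big)\le\pi_{i-1,j}+\kappa_u.$$
Average over $1\le i,j\le G$. The middle terms telescope, so $\mathrm{slope}_u=\bar\pi\pm(1/G+\kappa_u)$, where $\bar\pi$ is the mean of the $\pi_{ij}$. Likewise $\mathrm{slope}_w=1-\bar\pi\pm(1/G+\kappa_w)$. ∎

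Thus a change of $w$'s ramp that nearly preserves its own slope also nearly preserves the slope of $u$. We apply this to ramps that start at a bid under which $u$'s bundle is known.

## 5 Continuity in the Other Bids

The utility of a supplier need not be continuous in the bids of the others. Averaging over the anchor prices gives the continuity that we need.

**Lemma 4** *Let every supplier $j\ne u$ submit a standard bid, with the $H_j$ independent and uniform in $\mathcal H$. Let $c,c'$ be standard bids of $u$ with the same $H\in\mathcal H$. If the parameters $d,t,t'$ of each other supplier change by at most $\delta$, then $U(c)-U(c')$ changes by at most $B^3\delta+B^{-17}$.*

**Proof:** We change one supplier $w$ at a time. Put $J=B^{40}$ and $K=B^{22}$. For $\tau=iK/G$, obtain $c_i$ from $c$ as follows.

- Replace the parameter $H$ by $J$.
- Price $z_w$ at $K+\tau$, and every other closed item at $K$.
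- Raise $\theta^M$ so that $c_i(I)=J-1+\tau$.

The rebate on $I$ lies in $[K,MK]$, and its list price lies in $[J,2J]$. Hence $11/J\le\theta^M\le\varepsilon$, and $c_i$ is an $\varepsilon$-bid. These bids form a ramp on $z_w$ of length $K$ and error $11/J$.

*Start of the ramp.* Let $o$ be the additive bid with all prices $1/B$. Under $o$ we have $\mathrm{OPT}\le M/B$, whereas any nonempty bundle of another supplier costs at least $1/2$. So $u$ receives $I$ surely. Every bundle awarded under $c_0$ contains $z_u$ and costs at least $J-1=c_0(I)$. Lemma 2, with $\mathcal F=\{I\}$ and $\eta=0$, gives
$$U(c_0)=U(o)+o(I)-(J-1).$$

*End of the ramp.* Let $c^\flat$ be $c$ with its closed prices lowered to $B^{21}$. Here $\mathrm{OPT}\le3NH_0$, so $u$ still receives only bundles that are open in $c$ and contain $z_u$. Thus $U(c^\flat)=U(c)$.

On these bundles, $c_G-c^\flat=J-H\pm100/H_0$, by integrating Lemma 1(4). On every other bundle containing $z_u$, we have $c_G\ge J+K/2$ and $c^\flat\le H+MB^{21}$, so $c_G-c^\flat\ge J-H$. By (1), $U(c)-U(c_G)=J-H\pm100/H_0$. Altogether,
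$$U(c)=U(o)+o(I)+1-H-K\cdot\mathrm{slope}_u\pm100/H_0.\tag{2}$$
The same holds for $c'$ and its ramp, and the first four terms cancel in $U(c)-U(c')$.

*Changing $w$.* The bids of $w$ with $H_w=H_0(1+j/G)$ form a ramp on $z_w$ of length $H_0$ and error $100/H_0^2$. The item $z_w$ is closed for all suppliers except $u$ and $w$. By (1) and Lemma 1(3), the change of parameters moves each utility of $w$ by at most $11\delta$. It therefore moves $\mathrm{slope}_w$ by at most $22\delta/H_0$.

By Lemma 3, $\mathrm{slope}_u$ moves by at most $22\delta/H_0+226B^{-40}$. By (2), $U(c)-U(c')$ moves by at most $44B^2\delta+500B^{-18}$. Summing over $w$ proves the lemma. ∎

## 6 Introducing the Anchors One at a Time

Fix an exact cover. Call its suppliers *winners* and the others *losers*. Put $A_j=R_j\cup\{z_j\}$ for a winner and $A_j=\{z_j\}$ for a loser. The sets $W_j=A_j\cup\{x_j\}$ partition $I$.

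Number the suppliers in any order that puts the losers first, and define
$$Z_n=\bigcup_{j>n}W_j,\qquad L_n=B^{-10-4n},\qquad \ell_n=B^{-10-8N+4n},\qquad s_n=\ell_n/B .$$
As $n$ decreases by one, the interval $[\ell_n,L_n]$ widens by a factor $B^4$ at each end.

In this section $H_j\in\mathcal H$ and $\mu_j\in\{1/4,1/2\}$ are fixed arbitrarily. For $t\in[s_j,2s_j]$, supplier $j$ has two kinds of bids.

- The *full bid* $f_t$ is $\langle H_j,\mu_j,-\sigma,0,t\rangle$ for a winner and $\langle H_j,\mu_j,\sigma,t,0\rangle$ for a loser.
- The *plain bid* $p_t$ is additive. It has price $\ell_{j-1}$ on each item of $A_j$ and price $t$ on $x_j$, and is closed elsewhere.

A *random* full or plain bid has $t$ uniform in $\{s_j(1+i/G):1\le i\le G\}$, independently across suppliers. By Lemma 1(2) and the chosen order, full bids have the following property.

**(F)** All open items lie in $Z_{j-1}$. The cost $f_t(A_j)$ does not depend on $t$, and $f_t(W_j)=f_t(A_j)+t$. Every other open bundle containing $z_j$ costs at least $f_t(A_j)+\sigma/2$.

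A *test* describes a decision that the ratio would force if the first $n$ suppliers and their items were absent.

**Definition 2** Let $0\le n<N$. A *level-$n$ test* consists of a supplier $u>n$ with an additive bid $k$, fixed bids of the other suppliers $j>n$, disjoint sets $X,Y\subseteq Z_n$, and a number $a\le L_n$, such that:

- **(T1)** All these bids have prices at least $\ell_n$ and are closed outside $Z_n$. The prices of $k$ on $Z_n$ are at most $L_n$. The item $z_u$ is closed for every supplier but $u$.
- **(T2)** The suppliers $j>n$ other than $u$ price each item of $X$ at $Ba$ or more. The bid $k$ prices each item of $Y$ at $2^nBa$ or more.
- **(T3)** The suppliers $j>n$ can supply $Z_n$ at total cost at most $3^{-n}a$.

The test *fails* if $u$ misses an item of $X$ or receives an item of $Y$.

**Lemma 5** *If suppliers $1,\dots,n$ submit random full bids, every level-$n$ test fails with probability at most $\Omega^{2n}/G$.*

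**Proof:** For $n=0$, (T3) gives $\mathrm{OPT}\le a$. A failure costs at least $Ba/2>\rho a$ by (T2), so none occurs.

Let $n\ge1$, fix a level-$n$ test, and assume the lemma at level $n-1$. Write $w$ for supplier $n$, and put
$$T=Z_n\cup\{x_w\},\qquad \eta=\Omega^{2n-2}/G,\qquad \xi=2M\Lambda\eta,\qquad \zeta=\Lambda\Omega\eta.$$
We use $\eta\ge1/G$, $\xi\le\zeta$, and $\Omega\ge1000M\Lambda/\ell_0$.

Suppliers $1,\dots,n-1$ submit random full bids throughout. Let $U^F$ and $U^P$ be the utility of $u$ when $w$ submits a random full bid and a random plain bid, respectively. Put $D=U^F-U^P$.

Let $k'$ be $k$ with its prices doubled on $X$ and halved on $Y$. The difference $U(k)-U(k')$ detects failures. We show that it is almost the same for $U^F$ and $U^P$.

For $c\in\{k,k'\}$ and $\beta\in\{2,3\}$, define bids $c^\beta_0,\dots,c^\beta_G$ from $c$ as follows.

- Price $z_u$ at $BL_n$, and price $x_w$ at $\tau=\ell_n+i(\Lambda-\ell_n)/G$.
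- Give no discount below size $|T|$. From size $|T|$ on, give the discount that makes $T$ cost $(B-\beta)L_n+\tau$.

This discount is positive and at most $(2M+3)/B\le\varepsilon$. Every awarded bundle is a subset of $T$ containing $z_u$. Hence the bids form a ramp on $x_w$ with error $0$ and length less than $\Lambda$.

In $c^\beta_G$ the probe $x_w$ is closed, so this bid differs from $c$ by a constant on all bundles awarded under either bid. Therefore
$$D(c_G^\beta)=D(c).\tag{3}$$

*Step 1: the slope of $w$ is nearly the same for full and plain bids.* Fix any ramp bid of $u$ and any grid value $t\in[s_n,2s_n]$. Let $\hat p_t$ be the additive bid of $w$ with price $L_n$ on $A_w$, price $t$ on $x_w$, and price $L_{n-1}$ on $Z_n$, closed elsewhere.

This is a level-$(n-1)$ test for $w$, with sets $(A_w,Z_n)$ and number $B^2L_n$. Conditions (T1) and (T2) are immediate. For (T3), give $W_w$ to $w$ and allocate $Z_n$ as in the original test. This costs at most $11L_n+2a+BL_n\le2BL_n$.

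By induction, under $\hat p_t$ supplier $w$ receives $A_w$ or $W_w$ except with probability $\eta$. Apply Lemma 2 with $\mathcal F=\{A_w,W_w\}$, from $\hat p_t$ to each of $p_t$ and $f_t$. For $p_t$ the hypothesis holds with $\delta=0$. For $f_t$ it holds with $\delta=\sigma/4$, by (F) and $ML_{n-1}\le\sigma/4$. In both cases $\varphi$ is independent of $t$.

Consequently, as $t$ runs from $s_n$ to $2s_n$, the utility drops of $w$ along $(f_t)$ and $(p_t)$ differ by at most $2\xi$. Moreover, under $f_t$ its bundle lies outside $\mathcal F$ with probability at most $4\xi/\sigma$.

The bids $(p_t)$ form a ramp on $x_w$ of length $s_n$ and error $0$. For $(f_t)$, the integrand defining the error vanishes on $\mathcal F$ and is at most $2$ on other open bundles. Its error is thus at most $8\xi/\sigma$.

Only $u$ and $w$ can receive $x_w$. Apply Lemma 3 to both ramps of $w$ and subtract. Together with (3), this gives
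$$|D(c_0^\beta)-D(c)|\le\Lambda\Big(\frac{2\xi}{s_n}+\frac4G+\frac{8\xi}\sigma\Big)\le\zeta.\tag{4}$$

*Step 2: at the start of the ramps, $u$ receives $T$.* Let $w$ bid $p_t$. Let $o$ be the additive bid of $u$ with price $\ell_{n-1}$ on $T$ and price $L_{n-1}$ on $A_w$, closed elsewhere.

This is a level-$(n-1)$ test with sets $(T,A_w)$ and number $s_n/B$. Indeed, the other suppliers $j\ge n$ price every item of $T$ at $s_n$ or more, and $Z_{n-1}$ can be supplied at cost at most $M\ell_{n-1}=Ms_n/B^3$. So $u$ receives $T$ under $o$ except with probability $\eta$.

Under $c_0^\beta$, the set $T$ is the cheapest open bundle containing $z_u$. Lemma 2 with $\mathcal F=\{T\}$ gives
$$0\le U^P(o)+o(T)-U^P(c_0^\beta)-c_0^\beta(T)\le\xi.$$
The cost $c_0^\beta(T)=(B-\beta)L_n+\ell_n$ is the same for $c=k$ and $c=k'$. Hence
$$U^P(c_0^3)-U^P(c_0^2)\ge L_n-\xi,\qquad |U^P(k_0^3)-U^P({k'}_0^{3})|\le\xi.\tag{5}$$

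By (4) and (5), $U^F(c_0^3)-U^F(c_0^2)\ge L_n-3\zeta$. On open bundles, $c_0^2-c_0^3=L_n\mathbf 1[S=T]$. By (1), against the random full bid, $u$ therefore receives $T$ under $c_0^3$ except with probability $3\zeta/L_n$.

The bids $k_0^3$ and ${k'}_0^{3}$ agree on $T$ and differ by at most $ML_n$ on other open bundles. So (1) gives $|U^F(k_0^3)-U^F({k'}_0^{3})|\le3M\zeta$. Combining this with (4) and (5),
$$|D(k)-D(k')|\le6M\zeta.\tag{6}$$

*Step 3: bounding the failure probability.* Let $w$ bid $p_t$. Obtain $\bar k$ and $\bar k'$ from $k$ and $k'$ by pricing each item of $W_w$ at $L_{n-1}$.

Each of these bids gives a level-$(n-1)$ test with sets $(X,Y\cup W_w)$ and number $a$. The factor $2^n$ in (T2) absorbs the halving on $Y$. For (T3), note that $Z_n$ is nonempty, so $3^{-n}a\ge\ell_n/2\ge p_t(W_w)$. Thus $Z_{n-1}$ can be supplied at cost at most $2\cdot3^{-n}a+3^{-n}a$.

On a bundle that passes these tests, $\bar k'-\bar k=k(X)$. By induction and (1),
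$$U^P(\bar k)-U^P(\bar k')\ge k(X)-\xi.$$
Closing $W_w$ lowers each of these utilities by an amount in $[0,\xi]$, by Lemma 2 with $\mathcal F$ the family of subsets of $Z_n$. Hence $U^P(k)-U^P(k')\ge k(X)-2\xi$. By (6),
$$U^F(k)-U^F(k')\ge k(X)-8M\zeta.$$
On the other hand, (1) and (T1) give
$$U^F(k)-U^F(k')\le\mathbb E_k\big[k(S\cap X)-\tfrac12k(S\cap Y)\big]\le k(X)-\tfrac12\ell_n\Pr[\text{failure}].$$
The failure probability is therefore at most $16M\zeta/\ell_n\le\Omega^2\eta$. ∎

## 7 Recovering an Exact Cover

We first tilt the prices of the copies towards the fixed cover. Put $d_j=-\sigma$ for a winner and $d_j=\sigma$ for a loser. The $H_j$ are again independent and uniform in $\mathcal H$.

**Lemma 6** *For any $\mu_j\in\{1/4,1/2\}$, under the bids $\langle H_j,\mu_j,d_j,0,0\rangle$, the allocation is $(W_1,\dots,W_N)$ with probability at least $1-B^{-2}$.*

**Proof:** Fix a winner $v$ and its $H_v$. Number the suppliers with the losers first and $v$ last. For now, let the others submit random full bids.

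Let $k$ be additive with price $\ell_{N-1}$ on $W_v$, closed elsewhere. This is a level-$(N-1)$ test with $X=W_v$, $Y=\emptyset$ and $a=L_{N-1}$. By Lemma 5, $v$ receives $W_v$ under $k$ except with probability $\Omega^{-2}$.

Put $c=\langle H_v,\mu_v,-\sigma,0,0\rangle$ and $c'=\langle H_v,\mu_v,-\sigma/2,0,0\rangle$. Under both bids, $W_v$ is a cheapest open bundle containing $z_v$. Apply Lemma 2 from $k$ to each of them, with $\mathcal F=\{W_v\}$. This gives
$$U(c)-U(c')\ge c'(W_v)-c(W_v)-1/\Omega\ge9\sigma/2-B^{-20}.$$

Now set the parameters $t,t'$ of the other suppliers to zero. They were at most $B^{-10}$. Applying Lemma 4 for each of their values, we obtain
$$U(c)-U(c')\ge9\sigma/2-2B^{-7}$$
against the bids in the statement. By (1), the left side is at most $(\sigma/2)\,\mathbb E_c|S\cap R_v|$. Hence $v$ misses an item of $R_v$ with probability at most $4B^{-3}$.

Anchors and probes go to their own suppliers surely. A union bound over the winners completes the proof. ∎

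**Proof of Proposition 1:** Fix any supplier $u$ and consider
$$\Delta=U(\langle H_u,1/4,d_u,0,0\rangle)-U(\langle H_u,1/2,d_u,0,0\rangle),$$
averaged over $H_u$, when each other supplier bids $\langle H_j,1/2,d_j,0,0\rangle$. The two bids of $u$ agree on $W_u$ and differ by at most $1$ on open bundles. By (1) and Lemma 6, $\Delta\le B^{-2}$.

Now set every $d_j$ to zero. Changing $d_u$ moves $\Delta$ by at most $22\sigma$, by (1) and Lemma 1(3). Changing the others moves it by at most $B^3\sigma+B^{-17}$, by Lemma 4. Thus $\Delta\le2/B$ for the bids of the reduction, which do not depend on the cover.

Supplier $u$ surely receives $z_u$, $x_u$, and some number $\nu$ of copies from $R_u$. By Lemma 1(2), its two bids now differ on this bundle by $1/4$ if $1\le\nu\le7$, and by $0$ otherwise. The left inequality of (1) gives
$$\Pr[1\le\nu\le7]\le4\Delta\le8/B$$
when $u$ bids $\langle H_u,1/2,0,0,0\rangle$. Finally, $8N/B\le1/4$. ∎

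This completes the proof of Theorem 1.

## 8 Relaxing the Demand Constraint

Lemma 3 relies on every item being bought exactly once. Suppose instead that every item must be bought *at least* once, and that the cost counts all duplicates.

**Theorem 2** *For rational $0<\varepsilon\le1/2$, the relaxed problem has the following individually rational mechanisms for $\varepsilon$-bids.*

1. *A deterministic truthful polynomial-time mechanism with cost at most $N\cdot\mathrm{OPT}/(1-\varepsilon)$.*
2. *For rational $0<\delta\le1/10$ with $\varepsilon\ln(2N)\le\delta^3$, a universally truthful mechanism with expected cost at most $e^{9\delta}\,\mathrm{OPT}$. Its expected running time is polynomial in the input length and $1/\delta$.*

The construction adapts the scaled threshold mechanisms of [12]. The random weights follow the idea of exponential shifts [11].

**Proof:** Choose weights $\omega_j>0$ independently of the bids. Offer supplier $j$ the payment
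$$P_j^m=\min_{i\ne j}\omega_iQ_i^m/\omega_j$$
for each item $m$, and award it a most profitable bundle $S_j$. Such a bundle is found by sorting the items once for each bundle size. The mechanism is truthful and individually rational for every choice of weights.

Adding an item $m$ raises the cost by at most $Q_j^m$. We can therefore require that $S_j$ contain $Y_j=\{m:Q_j^m\le P_j^m\}$. The sets $Y_j$ cover $I$, so every item is bought. Below, $Q_j(S)$ and $P_j(S)$ denote sums over $S$.

(1) Take all weights equal. Comparing $S_j$ with $Y_j$ gives
$$c_j(S_j)\le Q_j(Y_j)+P_j(S_j\setminus Y_j)\le\sum_m\min_iQ_i^m\le\mathrm{OPT}/(1-\varepsilon).$$
Sum over $j$.

(2) Put $r=1+\varepsilon/\delta$ and $\omega_j=r^{-\Gamma_j}$. Here the $\Gamma_j$ are independent nonnegative integers with $\Pr[\Gamma_j\ge i]=(1-\delta)^i$. Let $K_j=\{m:Q_j^m\le rP_j^m\}$. Comparing $S_j$ with $S_j\cap K_j$ gives
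$$(1-\varepsilon)Q_j(S_j)\le Q_j(S_j\cap K_j)+Q_j(S_j\setminus K_j)/r .$$
Since $1-\varepsilon-1/r\ge\varepsilon/(3\delta)$, it follows that $c_j(S_j)\le(1+3\delta)Q_j(K_j)$.

Given the other weights, the event $m\in K_j$ has the form $\Gamma_j\ge g$ for an integer $g\ge0$. Conditionally on it, $\Gamma_j\ge g+2$ has probability $(1-\delta)^2$. In that case $j$ is the unique minimizer of $\omega_iQ_i^m$. The price of a minimizer is at most $r^{\max_i\Gamma_i}\min_iQ_i^m$. Hence
$$\mathbb E\sum_jQ_j(K_j)\le(1-\delta)^{-2}\,\mathbb E\big[r^{\max_i\Gamma_i}\big]\sum_m\min_iQ_i^m .$$

Let $b=\delta^2/(3\varepsilon)$, so that $b\ge\ln(2N)/(3\delta)\ge1$. Then $r^b\le e^{\delta/3}$, and $\mathbb E[r^{b\Gamma_j}]\le\delta/(1-e^{-2\delta/3})\le2$. By Jensen's inequality,
$$\mathbb E\big[r^{\max_i\Gamma_i}\big]\le(2N)^{1/b}\le e^{3\delta}.$$
The expected ratio is at most $(1+3\delta)(1-\delta)^{-2}e^{3\delta}/(1-\varepsilon)\le e^{9\delta}$. ∎

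## 9 Conclusions and Future Work

When every item is bought exactly once, arbitrarily small discounts separate truthful mechanisms from algorithms by an exponential factor in the worst-case ratio, unless $\mathcal{NP}=\mathcal{RP}$. A buyer who wants both truthfulness and such a guarantee must solve an $\mathcal{NP}$-hard problem. This gives a further reason to develop exact methods such as those of [9]. A buyer who tolerates duplicates can obtain truthfulness at nearly optimal expected cost when $\varepsilon\log N$ is small.

Three questions are not settled here.

- *Expected cost with unrestricted randomness:* Our proof needs very expensive outcomes to be impossible. It does not exclude mechanisms that select them with probabilities that shrink as the bids grow.
- *Monotone bids:* In the hard instances a larger order can be cheaper, as the model of [9] allows. It remains to decide whether Theorem 1 holds when such bids are forbidden.
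- *Deterministic mechanisms with duplicates:* We do not know whether the factor $N$ in Theorem 2(1) is necessary in polynomial time.
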